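\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\epat}{\varepsilon_{\mathrm{sub}}}
\newcommand{\elev}{\varepsilon_{\mathrm{lev}}}

\title{Nearly retaining positive definiteness in thresholded matrices:\\ an inverse Ackermann law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard-thresholding at a given level erases the off-diagonal entries of a matrix that do not exceed that level in magnitude. Guillot and Rajaratnam proved that all positive definite matrices with zeros according to a graph survive this operation if and only if the graph is a forest. We determine how far the restriction to forests can be relaxed when a small negative eigenvalue is tolerated. Fix $d\ge3$ and let $n$ be large. Among graphs with $n$ vertices and average degree at least $d$, the least possible worst-case size of this eigenvalue, for correlation matrices, is of order $4^{-\alpha(n)}$, where $\alpha$ is the inverse Ackermann function. We prove both a lower bound and a matching construction. In particular, for every $\kappa$ there are graphs of arbitrarily large minimum degree on which every positive definite matrix of condition number at most $\kappa$ stays positive definite at every level. If arbitrary entries may be erased, no such graphs exist for large $\kappa$. In that setting the worst-case loss, capped at one, is comparable to the square of the cycle density of the graph.
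\end{abstract}

\noindent{\small\emph{AMS subject classification}: Primary: 15B48, Secondary: 05C35, 05C50, 05C38}

\section{Introduction}

Large covariance and correlation matrices are routinely made sparse by discarding their small entries \cite{BL}. The output is meant to serve as a covariance matrix again, so it matters whether it is positive definite. Guillot and Rajaratnam \cite{GR1} studied this question for the cone $\mathbb P_G$ of positive definite matrices with zeros according to a graph $G$. They considered two operations, both of which leave the diagonal unchanged. Thresholding \emph{by a subgraph} $H$ gives the matrix $A_H$ that keeps the entries on the edges of $H$. Thresholding \emph{at level} $\eta>0$ gives the matrix $A^{(\eta)}$ that keeps the entries with $|a_{ij}|>\eta$. The same graphs are safe for both: all of $\mathbb P_G$ retains positive definiteness, for every subgraph or at every level, exactly when $G$ is a forest \cite[Corollary 3.5 and Theorem 3.6]{GR1}.

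Forests were later shown to play the same role for soft-thresholding \cite{GR2}, and the entrywise functions preserving positivity on trees were studied in \cite{GKR}. The paper \cite{GR2} also gives condition number bounds under which entrywise polynomials preserve positive definiteness. Recently, Damase and Pascoe \cite{DP} measured how much signal is lost by thresholding functions that preserve positivity in fixed rank. To our knowledge, it has not been determined whether the characterization of forests is stable. If thresholding on $G$ can only create very small negative eigenvalues, or can only harm very ill-conditioned matrices, must $G$ be close to a forest?

We show that the answer is yes for thresholding by a subgraph and no for thresholding at a level, and we find the sharp order of magnitude in both cases. A first sign that the operations differ is given by the matrix
\[
A=\begin{pmatrix}10&-4&0&8\\-4&10&5&0\\0&5&10&5\\8&0&5&10\end{pmatrix}.
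\]
It is positive definite and remains so at every level. Yet erasing its $(2,3)$ and $(3,2)$ entries gives a matrix of determinant $-100$. Our construction produces graphs on which a similar protection is enjoyed by all well-conditioned matrices at once.

To state the result, define the Ackermann hierarchy on the integers $p\ge3$ by
\[
\Phi_0(p)=2^p,\qquad \Phi_{k+1}(p)=\Phi_k^{(p)}(p),
\]
where $\Phi_k^{(i)}$ is the $i$-fold iterate, and let
\[
\alpha(n,d)=\min\{k\ge0:\Phi_k(d)\ge n\}.
\]
This is a version of Tarjan's inverse Ackermann function \cite{Tarjan}. For fixed $d$ it differs by a bounded amount from $\alpha(n):=\alpha(n,3)$, and it tends to infinity more slowly than any iterate of the logarithm.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $n>d\ge3$ be integers and let $\alpha=\alpha(n,d)$.
\begin{enumerate}
\item For every graph $G$ with $n$ vertices and average degree at least $d$, there are a correlation matrix $A\in\mathbb P_G$ of condition number at most $C4^{\alpha}$ and a level $\eta>0$ such that
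\[
\lmin(A^{(\eta)})\le -c\,4^{-\alpha}.
\]
\item If $\alpha\ge8$, there is a bipartite graph $G$ with $n$ vertices and average degree at least $d$ such that
\[
\lmin(A^{(\eta)})\ge\lmin(A)-C\,4^{-\alpha}\max_i a_{ii}
\qquad\text{for all }A\in\mathbb P_G\text{ and all }\eta>0.
\]
\end{enumerate}
\end{theorem}

The obstruction used in \cite{GR1} is a single cycle. A cycle of length $\ell$ causes a loss of order $\ell^{-2}$ (Theorem \ref{sub} below), and a cubic graph can have girth of order $\log n$. Single cycles therefore guarantee only a loss of order $(\log n)^{-2}$. Part (1) improves this to a quantity that is almost constant, and part (2) shows that no further improvement is possible. The statement is an asymptotic one: the graphs in part (2) are enormous, and the constants have not been optimized.

Section \ref{prelim} collects notation and tools. Section \ref{secsub} treats thresholding by a subgraph, and supplies the matrix estimates needed afterwards. Section \ref{seclev} treats thresholding at a level and proves Theorem \ref{main}.

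\section{Preliminaries}\label{prelim}

\subsection{Graph theory}

Graphs are finite and simple. Multigraphs may have parallel edges and loops, and a loop adds two to the degree. Subgraphs need not be induced. We write $v(G)$ and $e(G)$ for the numbers of vertices and edges, and
\[
\beta(G)=e(G)-v(G)+\#\{\text{components of }G\}
\]
for the least number of edges whose deletion leaves a forest. The \emph{cycle density} of $G$ is
\[
\gamma(G)=\max\{\beta(G')/e(G'):G'\subset G,\ e(G')\ge1\},
\]
with $\gamma(G)=0$ if there are no edges. It vanishes exactly on forests. A cycle of length $\ell$ forces $\gamma\ge1/\ell$, and average degree at least $3$ forces $\gamma\ge1/3$. We write $\gamma_M(G)$ for the same maximum over subgraphs of maximum degree at most $M$.

An \emph{$\ell$-subdivision} of a multigraph $K$ is obtained by replacing its edges by internally disjoint paths (cycles, in the case of loops) of length at most $\ell$. Subdividing does not change $\beta$, so
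\begin{equation}\label{subdiv}
\gamma_3(G)\ge\gamma_3(K)/\ell\qquad\text{if $G$ contains an $\ell$-subdivision of $K$.}
\end{equation}
A set of vertices is \emph{$r$-separated} if its distinct members are at distance at least $r$. Logarithms are to base $2$ unless a base is shown.

\begin{theorem}[Pyber, R\"odl and Szemer\'edi \cite{PRS}; see {\cite[Theorem 3.8]{JS}}]\label{prs}
There is a constant $C_0$ such that every graph with maximum degree $\Delta\ge2$ and average degree at least $C_0\log\Delta$ has a $3$-regular subgraph.
\end{theorem}

By induction, each $\Phi_k$ is increasing and satisfies $\Phi_k(p)\ge2^p$. Hence, for $p\ge3$,
\begin{equation}\label{ack}
\Phi_{k+1}(p)\ge\Phi_k^{(3)}(p),\qquad
\Phi_{k+1}(p)\ge\Phi_k(2^p),\qquad
\Phi_{k+1}(p)\ge2^{\Phi_k(p)}\ge4\Phi_k(p).
\end{equation}

\subsection{Linear algebra}

All matrices are real. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. Let $\mathcal C_G$ be the set of positive semidefinite matrices indexed by the vertices of $G$, with diagonal entries at most $1$, and with $a_{uw}=0$ for distinct nonadjacent $u,w$. We measure the worst-case losses by
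\[
\epat(G)=\sup_{A\in\mathcal C_G,\ H\subset G}\bigl(-\lmin(A_H)\bigr),\qquad
\elev(G)=\sup_{A\in\mathcal C_G,\ \eta>0}\bigl(-\lmin(A^{(\eta)})\bigr).
\]
Thus $0\le\elev(G)\le\epat(G)$, and neither quantity increases on passing to a subgraph.

We use the restricted invertibility theorem of Bourgain and Tzafriri \cite{BT} in the following form. It is the case $L=I$, $\epsilon=1/2$ of \cite[Theorem 2]{SS}.

\begin{theorem}[Spielman and Srivastava]\label{ri}
If $w_1,\dots,w_m\in\mathbb R^b$ satisfy $\sum_iw_iw_i^t=I$, there is a set $F$ of at least $\lfloor b/4\rfloor$ indices such that
\[
\Bigl\|\sum_{i\in F}z_iw_i\Bigr\|^2\ge\frac b{4m}\sum_{i\in F}z_i^2\qquad\text{for all real }z_i.
\]
\end{theorem}

We may take $|F|\ge b/8$. This is clear for $b\ge4$, and for $b\le3$ a single index with $\|w_i\|^2\ge b/m$ will do.

\begin{lemma}\label{rows}
Let $G$ be triangle-free and let $A\in\mathcal C_G$. Then $\sum_{u\ne w}a_{uw}^2\le1$ for every $w$. Moreover, let $E'$ be a set of oriented edges in which each vertex is a tail at most $D$ times. Suppose that the sum of $a_{uw}^2$ over the edges $(u,w)\in E'$ with any given head $w$ is at most $\sigma^2$. If $W$ contains all the heads and $x_W$ is the restriction of a vector $x$ to $W$, then
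\begin{equation}\label{cs}
\sum_{(u,w)\in E'}|a_{uw}x_ux_w|\le\sigma\sqrt D\,\|x\|\,\|x_W\|.
\end{equation}
In particular, \eqref{cs} always holds with $\sigma=1$.
\end{lemma}

\begin{proof}
Fix $w$ and let $s=\sum_{u\ne w}a_{uw}^2$. Put $y_w=1$ and $y_u=-a_{uw}$ for $u\ne w$. The neighbors of $w$ are pairwise nonadjacent, so $0\le y^tAy\le1-2s+s$, and $s\le1$. By the Cauchy--Schwarz inequality, the left side of \eqref{cs} is at most $(\sum_{E'}x_u^2)^{1/2}(\sum_{E'}a_{uw}^2x_w^2)^{1/2}$, which gives the bound.
\end{proof}

\begin{lemma}\label{schur}
Let $G$ be triangle-free, let $H\subset G$, and let $\theta\ge0$. Suppose that unit vectors $y_v$ are assigned to the vertices of $G$ so that:
\begin{enumerate}
\item $y_u\perp y_w$ for each edge $uw$ of $G$ that is not in $H$;
\item the angle between $y_u$ and $y_w$ is at most $\theta$ for each edge $uw$ of $H$;
\item the edges $uw$ of $H$ with $y_u\ne y_w$ form a graph of cycle density less than $1/3$.
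\end{enumerate}
Then $\lmin(A_H)\ge-\frac32\theta^2$ for every $A\in\mathcal C_G$.
\end{lemma}

\begin{proof}
Let $Y$ be the Gram matrix of the vectors. The entrywise product $A\circ Y$ is positive semidefinite by the Schur product theorem. The matrix $A_H-A\circ Y$ is supported on the edges in (3), where its entries have modulus at most $\theta^2|a_{uw}|/2$. Every nonempty subgraph of the graph in (3) has a vertex of degree at most $2$. Removing such vertices one at a time orients its edges so that each vertex is a tail at most twice. By \eqref{cs}, $\|A_H-A\circ Y\|\le\sqrt2\,\theta^2$.
\end{proof}

\section{Thresholding by an arbitrary subgraph}\label{secsub}

For this operation the characterization of forests is stable, with constants independent of the size and degrees of the graph.

\begin{theorem}\label{sub}
Every graph $G$ satisfies $\epat(G)\ge\gamma(G)^2/64$. If $\gamma(G)<1/3$, then also $\epat(G)\le140\,\gamma(G)^2$.
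\end{theorem}

The lower bound comes from the next proposition. Its last assertion will be used in Section \ref{seclev}.

\begin{proposition}\label{bad}
Let $G'\subset G$ have $g=\beta(G')/e(G')>0$, and let $0<t\le g/8$. There are a correlation matrix $A\in\mathcal C_G$ with $\|A\|\le4$ and a subgraph $H$ such that $\lmin(A_H)\le-tg/8$. If $G'$ has maximum degree at most $M$ and $t=g/(8M)$, then moreover $A_H=A^{(\eta)}$ for $\eta=1/(2M)$.
\end{proposition}

\begin{proof}
We may assume that $G=G'$ and that there are no isolated vertices, since an identity block can be appended afterwards. Let $m=e(G)$ and orient the edges arbitrarily. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the kernel of the oriented incidence matrix. This kernel has dimension $\beta(G)=gm$, and the columns of $\Pi$ satisfy the hypothesis of Theorem \ref{ri} in it. We obtain a set $F$ of at least $gm/8$ edges such that $\|\Pi z\|^2\ge(g/4)\|z\|^2$ for all $z$ supported on $F$. Let $H$ consist of the other edges.

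Given a vector $x$ on the vertices, put $z_{(u,w)}=x_u-x_w$ and split $z=z_F+z_H$ according to these two edge sets. Since $\Pi z=0$,
\[
\frac g4\|z_F\|^2\le\|\Pi z_F\|^2=\|\Pi z_H\|^2\le\|z_H\|^2.
\]
In terms of graph Laplacians, this says $(g/4)L_F\preceq L_H$. The matrix $W=L_H-tL_F$ therefore satisfies $\frac12L_H\preceq W\preceq L_H$. Comparing diagonals gives $\deg_H(v)\ge(g/4)\deg_F(v)$, hence $\deg_H(v)\ge1$, and
\[
\tfrac12\le\tfrac12\deg_H(v)\le W_{vv}\le\deg_H(v).
\]
Let $Z$ be the diagonal part of $W$ and put $A=Z^{-1/2}WZ^{-1/2}$. This is a correlation matrix. Since $W\preceq L_H\preceq2\operatorname{diag}(\deg_H)\preceq4Z$, its norm is at most $4$.

We have $W\mathbf 1=0$, and the entries of $W$ on $F$ equal $t$. For $x=Z^{1/2}\mathbf 1$ it follows that
\[
\frac{x^tA_Hx}{\|x\|^2}=\frac{-2t|F|}{\operatorname{tr}W}\le-\frac{t|F|}m\le-\frac{tg}8.
\]
Under the additional hypotheses, the entries of $A$ have modulus at least $1/M$ on $H$ and at most $2t\le1/(4M)$ on $F$. Thus $A_H=A^{(\eta)}$.
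\end{proof}

For the upper bound we extend a vector labeling along paths of vertices of degree two. This device is familiar from circular colorings of sparse graphs (see, e.g., \cite{GGH}).

\begin{proof}[Proof of Theorem \ref{sub}]
Write $\gamma=\gamma(G)$. If $\gamma>0$, the lower bound is Proposition \ref{bad} with $g=\gamma$ and $t=\gamma/8$.

Suppose that $\gamma<1/3$, so that $G$ is triangle-free, and fix $H\subset G$. Let $L=\lceil1/(3\gamma)\rceil\ge2$; if $\gamma=0$, let $L\ge2$ be an arbitrary integer. We claim that every subgraph $G'$ has a labeling by unit vectors in $\mathbb R^3$ satisfying (1) and (2) of Lemma \ref{schur} with $\theta=\pi/L$. That lemma then gives $\epat(G)\le3\pi^2/(2L^2)$, which proves the theorem.

We use induction on $v(G')$. A vertex of degree at most $1$ can be removed and labeled last. Otherwise consider a component $Q$ of $G'$. If $Q$ is a cycle, its length is at least $1/\gamma$, and so at least $L$. If not, $Q$ is a subdivision of a multigraph of minimum degree at least $3$, which has fewer than $3\beta(Q)$ edges. One of these edges corresponds to at least $e(Q)/(3\beta(Q))\ge1/(3\gamma)$ edges of $Q$. In either case $G'$ has a path or cycle $v_0v_1\dots v_L$ whose interior vertices have degree $2$.

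Remove the interior vertices and label the rest by induction. Let $\phi\in[0,\pi]$ be the angle between $y_{v_0}$ and $y_{v_L}$, and let $f$ be the number of edges $v_{i-1}v_i$ that are not in $H$.
\begin{itemize}
\item If $f=0$, rotate by $\phi/L$ along each edge, in a plane containing both vectors.
\item If $f=1$, rotate in such a plane by $\pi/2$ along the edge not in $H$, and by $(\phi-\pi/2)/(L-1)$ along each other edge. The latter angle has modulus at most $\pi/L$.
\item If $f\ge2$, keep the label constant along the edges of $H$. Along the other edges, move through unit vectors $y_{v_0}=z_0,z_1,\dots,z_f=y_{v_L}$ with consecutive terms orthogonal. These exist because any two vectors in $\mathbb R^3$ have a common unit normal.
\end{itemize}
This completes the induction.
\end{proof}

\section{Thresholding at a given level}\label{seclev}

By Theorem \ref{sub}, every graph of average degree at least $3$ has $\epat\ge1/576$. When the degrees are very uneven, however, the entries erased in Proposition \ref{bad} need not be the smallest ones. We first show how to find a subgraph of bounded degree with many cycles. We then construct graphs on which no matrix does essentially more damage than such a subgraph allows.

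\subsection{A lower bound for every graph}

We sort the vertices by the scale of their degrees, as Janzer and Sudakov \cite{JS} do in their work on regular subgraphs. Sorting by degree also underlies the inverse Ackermann bound obtained in \cite{Chords} for a problem on chords of cycles. In our argument, each step up the hierarchy doubles the length of a subdivision.

Fix an integer $p_0\ge\max(8,36C_0)$. By Theorem \ref{prs}, for $p\ge p_0$,
\begin{equation}\label{base}
\text{a graph of average degree $\ge p^2/6$ and maximum degree $\le2^{6p}$ has $\gamma_3\ge1/3$.}
\end{equation}

\begin{lemma}\label{scales}
Let $k\ge0$ and $p\ge p_0$ be integers. If a nonempty multigraph $K$ has $e(K)\ge p^2v(K)$ and maximum degree at most $\Phi_k(p)^6$, then $\gamma_3(K)\ge2^{-k}/3$.
\end{lemma}

\begin{proof}
A loop or a pair of parallel edges gives $\gamma_3\ge1/2$, so we may assume that $K$ is simple. The case $k=0$ follows from \eqref{base}. Assume the result for $k$ and all $p\ge p_0$, and let $K$ satisfy the hypotheses for $k+1$.

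Pass to a minimal nonempty subgraph with $e\ge p^2v$. It has $v$ vertices, exactly $p^2v$ edges, and minimum degree greater than $p^2$. Call a vertex \emph{high} if its degree exceeds $p^6$, and \emph{low} otherwise. At most $2p^2v/p^6\le v/3$ vertices are high. If at least $v/3$ low vertices have at least $p^2/2$ low neighbors, then \eqref{base} applies to the graph induced by the low vertices, and we are done.

Otherwise, at least $v/3$ low vertices have more than $p^2/2>p$ high neighbors. Put $q_i=\Phi_k^{(i)}(p)$, so that $q_0=p$ and $q_p=\Phi_{k+1}(p)$. The high vertices are partitioned into the classes
\[
X_i=\{w:q_{i-1}^6<\deg w\le q_i^6\},\qquad 1\le i\le p.
\]
Each of those low vertices has two neighbors in a common class. For some $i$, at least $v/(3p)$ of them have two neighbors in $X_i$. Choose one such pair for each, and regard the pairs as the edges of a multigraph $K'$ on $X_i$.

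Write $q=q_{i-1}\ge p$. Since $|X_i|\le2p^2v/q^6$,
\[
\frac{e(K')}{v(K')}\ge\frac{q^6}{6p^3}\ge q^2.
\]
The maximum degree of $K'$ is at most $q_i^6=\Phi_k(q)^6$. By induction, $\gamma_3(K')\ge2^{-k}/3$. As $K$ contains a $2$-subdivision of $K'$, the result follows from \eqref{subdiv}.
\end{proof}

The next lemma handles small average degrees.

\begin{lemma}\label{boost}
Let $q\ge1$ be an integer and let $M=(1152q)^{24}$. A graph $G$ of average degree at least $3$ either has $\gamma_M(G)\ge1/12$, or contains a $24$-subdivision of a nonempty multigraph $K$ with $e(K)\ge q\,v(K)$.
\end{lemma}

\begin{proof}
Let $G$ have $n$ vertices and $m\ge3n/2$ edges, and put $M_i=(1152q)^i$. For some $0\le i\le23$, the vertices with degrees in $(M_i,M_{i+1}]$ have total degree at most $m/12$. Delete them. Let $X$ and $Y$ be the sets of vertices whose original degrees are greater than $M_{i+1}$ and at most $M_i$, respectively. If $\beta(G[Y])\ge m/12$, the first alternative holds. Otherwise, delete fewer than $m/12$ edges to make $G[Y]$ a forest.

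At least $5m/6\ge n+m/6$ edges remain. If $t_T$ denotes the number of edges from a tree $T$ of the forest to $X$, it follows that
\[
e(G[X])+\sum_T(t_T-1)\ge m/6.
\]
The $t_T$ endpoints in $T$, counted with multiplicity, can be joined in $\lfloor t_T/2\rfloor$ pairs by edge-disjoint paths of $T$. Indeed, take a pairing of least total length; if two paths shared an edge, exchanging partners would shorten it.

By a \emph{link} we mean a path with ends in $X$ and interior in $Y$, or a cycle with exactly one vertex in $X$. We have found at least
\[
e(G[X])+\sum_T\lfloor t_T/2\rfloor\ge m/12
\]
edge-disjoint links. At least $m/24$ of them have length at most $24$. A vertex of $Y$ lies on at most $M_i$ links, so a greedy choice gives at least $m/(576M_i)$ of these short links, no two sharing a vertex of $Y$. They are the edges of a multigraph $K$ on $X$. Since $|X|\le2m/M_{i+1}$, we have $e(K)/v(K)\ge q$.
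\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Let $M=(1152p_0^2)^{24}$, an absolute constant. We first show that
\begin{equation}\label{dens}
\gamma_M(G)\ge2^{-\alpha}/144.
\end{equation}
Put $p=\max(p_0,\lfloor\sqrt{d/2}\rfloor)$. Then $d<2(p+1)^2\le2^p$, so \eqref{ack} gives
\[
n\le\Phi_\alpha(d)\le\Phi_{\alpha+1}(p).
\]
If $d\ge2p_0^2$, then $e(G)\ge p^2n$, and Lemma \ref{scales} gives $\gamma_3(G)\ge2^{-\alpha}/6$. If $d<2p_0^2$, then $p=p_0$, and we apply Lemma \ref{boost} with $q=p_0^2$. Its first alternative implies \eqref{dens}. In the second, $K$ has maximum degree at most $n$. Hence $\gamma_3(K)\ge2^{-\alpha}/6$ by Lemma \ref{scales}, and \eqref{dens} follows from \eqref{subdiv}.

Let $\varepsilon=4^{-\alpha}/(64\cdot144^2M)$. Proposition \ref{bad} gives a correlation matrix $A\in\mathcal C_G$ and a level $\eta$ with $\|A\|\le4$ and $\lmin(A^{(\eta)})\le-\varepsilon$. For $s=\varepsilon/2$, the correlation matrix $(A+sI)/(1+s)$ is positive definite and has condition number at most $9/\varepsilon$. Thresholded at level $\eta/(1+s)$, it has an eigenvalue at most $-\varepsilon/3$.
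\end{proof}

\subsection{Graphs attaining the bound}

The construction starts from a layered random graph of the kind introduced in \cite{PRS}. The degrees of different layers lie on very different scales, so a given level $\eta$ is critical for essentially one layer. We then keep only some of the edges, in such a way that the edges of each layer are far apart in the graph formed by the lower layers. This is a form of the bounded-length vertex rankings of \cite{KNS}. Ackermann-type recursions for building sparse graphs of large girth appear earlier in \cite{AKRWZ}.

Fix integers $d\ge3$ and $k\ge4$, and set
\[
R=2^{k-1},\qquad D=3d,\qquad \Delta_0=100DR^2,\qquad\Delta_{j+1}=2^{\Delta_j}.
\]
Both $30R$ and $10\log\Delta_j$ are at most $\sqrt{\Delta_j}$. Also $\Delta_0\le\log\Delta_j$ for $j\ge1$. Hence
\begin{equation}\label{growth}
\Delta_{j+1}\ge\Delta_j^{300R}\quad(j\ge0),\qquad\qquad
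\Delta_{j+1}\ge\Delta_j^{100\Delta_0}\quad(j\ge1).
\end{equation}
Let $N\ge\Phi_{k+1}(\Delta_1)$ be an integer, and let $J\ge1$ be the largest index with $\Delta_{J+1}\le N$.

\begin{lemma}\label{host}
There is a bipartite graph $\Gamma$ with sides $V_0$ and $V_1\sqcup\dots\sqcup V_J$, where $N/2\le|V_0|\le N$, such that for $1\le j\le J$:
\begin{enumerate}
\item $|V_j|\le2N/\Delta_j$, and the vertices of $V_j$ have degree at most $\Delta_j^2$;
\item every vertex of $V_0$ has exactly one neighbor in $V_j$;
\item every subgraph of $\Gamma[V_0\cup\dots\cup V_j]$ with at most $N/\sqrt{\Delta_{j+1}}$ vertices has $\gamma\le1/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $|V_0|=N$ and $|V_j|=\lceil N/\Delta_j\rceil$, so that there are at most $2N$ vertices. Let each vertex of $V_0$ choose a neighbor in each $V_j$, uniformly and independently. The probability that given edges are all present is either zero or the product of their probabilities.

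Put $\delta=1/(2R)$. Fix $j$ and $v\le N/\sqrt{\Delta_{j+1}}$, and let $m=\lceil(1+\delta)v\rceil$. By \eqref{growth}, $\rho:=2v\Delta_j/N\le\Delta_j^{-100R}$. The expected number of subgraphs of $\Gamma[V_0\cup\dots\cup V_j]$ with $v$ vertices and $m$ edges is at most
\[
\binom{2N}v\binom{\binom v2}m\Bigl(\frac{\Delta_j}N\Bigr)^m
\le\Bigl(\frac{6N}v\Bigr)^v\rho^{(1+\delta)v}
=(12\Delta_j\rho^\delta)^v\le\Delta_j^{-v}.
\]
Summing over $v$ and $j$, the probability that any such subgraph exists is at most $4/\Delta_1$.

Call a vertex of $V_0$ \emph{bad} if its neighbor in some $V_j$ has degree greater than $\Delta_j^2$, or if it lies on a cycle of length less than $2R$. By Markov's inequality, the first event has probability at most $\sum_j1/\Delta_j\le2/\Delta_1$. The expected number of cycles of length $2s$ is at most $N^s(\sum_j|V_j|^{-1})^s\le(2\Delta_J)^s$. The expected number of bad vertices is therefore at most
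\[
2N/\Delta_1+R^2(2\Delta_J)^R\le3N/\Delta_1,
\]
by \eqref{growth} and $N\ge\Delta_{J+1}$. So some outcome has none of the subgraphs counted above and at most $N/2$ bad vertices. Delete the bad vertices.

Properties (1) and (2) now hold. For (3), it suffices to consider a connected subgraph with a cycle, having $v\le N/\sqrt{\Delta_{j+1}}$ vertices and $e$ edges. Then $e\ge\max(v,2R)$, and so $\beta=e-v+1\le\delta v+1\le e/R$.
\end{proof}

Given sets $S_1,S_2,\ldots\subset V_0$, let $G_j$ be the graph on $V_0\cup\dots\cup V_j$ consisting of the edges of $\Gamma$ between $S_i$ and $V_i$ for $1\le i\le j$. In particular, $G_0$ has no edges. Call $S_j$ \emph{admissible} if it is $4R$-separated in $G_{j-1}$.

\begin{lemma}\label{schedule}
There are admissible sets $S_1,\dots,S_J$ such that every vertex of $V_0$ belongs to exactly $D$ of them.
\end{lemma}

\begin{proof}
We prove the following statement by induction on $s=0,\dots,k$.
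\begin{quote}
Suppose that $S_1,\dots,S_t$ have been chosen and cover no vertex more than $D$ times. Let $p$ be an integer with $\Delta_{t+1}\le p$ and $\Phi_s(p)\le N$. Let $X\subset V_0$ be $2^{k+1-s}$-separated in $G_t$, with each of its vertices covered fewer than $D$ times. Then $X$ can be partitioned into admissible, possibly empty, sets $S_{t+1},\dots,S_{t'}$, where $t'\le J$ and $\Delta_{t'+1}\le\Phi_s(p)$.
\end{quote}
For $s=0$ take $S_{t+1}=X$. It is admissible because $2^{k+1}=4R$. Also $\Delta_{t+2}\le2^p\le N$, so $t+1\le J$.

Assume the statement for some $s<k$, and let $X$ satisfy the hypotheses for $s+1$. Thus $X$ is $r$-separated, where $r=2^{k-s}\le2R$. The graph $G_t$ has maximum degree at most $\Delta_t^2$. Hence fewer than $\Delta_t^{8R}\le p$ vertices lie at distance less than $2r$ from any given vertex. Greedy coloring partitions $X$ into sets $X_1,\dots,X_p$ that are $2r$-separated in $G_t$. We apply the statement for $s$ to these sets in turn, with parameters $p,\Phi_s(p),\dots,\Phi_s^{(p-1)}(p)$. At the end, $\Delta_{t'+1}\le\Phi_s^{(p)}(p)=\Phi_{s+1}(p)$.

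To justify this, we must check that $X_i$ is still $2r$-separated when its turn comes. Consider a path between distinct $a,b\in X_i$ at that time. If it lies in $G_t$, it has length at least $2r$. Otherwise, followed from $a$, it first leaves $G_t$ at a vertex of $X_1\cup\dots\cup X_{i-1}$. Since $X$ is $r$-separated in $G_t$, this takes at least $r$ steps. The same holds from $b$, so the length is again at least $2r$. This proves the statement.

The set $V_0$ is independent, and so is $2$-separated in every $G_t$. Apply the case $s=k$ to $X=V_0$ a total of $D$ times, starting from $t=0$ and $p=\Delta_1$. This is possible because $\Phi_k^{(D)}(\Delta_1)\le\Phi_{k+1}(\Delta_1)\le N$. Take all remaining sets to be empty.
\end{proof}

Fix these sets and let $G=G_J$. For $j>J$ put $V_j=S_j=\emptyset$ and $G_j=G$. By Lemma \ref{host}, for every $j\ge0$,
\begin{equation}\label{sparse}
\text{each subgraph of $G_j$ with at most $N/\sqrt{\Delta_{j+1}}$ vertices has $\gamma\le1/R$.}
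\end{equation}
Admissibility shows that a single layer can do little harm.

\begin{lemma}\label{layer}
Let $j\ge1$.
\begin{enumerate}
\item If $H$ is obtained from $G_j$ by deleting some edges incident to $V_j$, then $\lmin(A_H)\ge-4/R^2$ for all $A\in\mathcal C_{G_j}$.
\item Every subgraph of $G_j$ with at most $N/\sqrt{\Delta_j}$ vertices has $\gamma\le2/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume that some edge is deleted, so $j\le J$. Let $T\subset S_j$ be the set of ends in $V_0$ of the deleted edges. Put $\phi(v)=0$ on $V_j$, and
\[
\phi(v)=\frac\pi2\max\Bigl(0,\,1-\frac{\operatorname{dist}_{G_{j-1}}(v,T)}R\Bigr)
\]
on the vertices of $G_{j-1}$. Let $y_v=(\cos\phi(v),\sin\phi(v))$.

The labels are orthogonal across the deleted edges. They are equal across the other edges at $V_j$, since $\phi$ vanishes on $S_j\setminus T$. Across an edge of $G_{j-1}$ the angle is at most $\pi/(2R)$, and it is zero unless the edge lies in a ball of radius $R$ about a vertex of $T$. These balls are disjoint, and each has at most $\Delta_{j-1}^{2R+2}\le\sqrt{\Delta_j}\le N/\sqrt{\Delta_j}$ vertices. By \eqref{sparse}, their disjoint union has $\gamma\le1/R<1/3$. Lemma \ref{schur} now gives the lower bound $-3\pi^2/(8R^2)\ge-4/R^2$.

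(2) Let $Q$ be such a subgraph. We must show that $\beta(Q)\le2e(Q)/R$. Deleting a vertex of degree at most $1$ does not change $\beta$, so we may assume that $Q$ has minimum degree at least $2$. By \eqref{sparse}, the graph $Q'=Q-V_j$ has $\gamma(Q')\le1/R$. In particular, it has no cycle shorter than $R$.

Take an edge of $Q$ incident to $V_j$, with other end $u\in S_j$. In $Q'$, the vertex $u$ has degree at least $1$. Every other vertex within distance $R$ of $u$ lies outside $S_j$, and so has degree at least $2$ in $Q'$. Hence $Q'$ has a non-backtracking walk of length $R$ from $u$, and its edges are distinct. By admissibility, the walks obtained from different edges are disjoint. Thus at most $e(Q)/R$ edges of $Q$ meet $V_j$, and
\[
\beta(Q)\le\beta(Q')+e(Q)/R\le2e(Q)/R.\qedhere
\]
\end{proof}

We now reduce an arbitrary matrix, level and test vector to one of the two situations in Lemma \ref{layer}.

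\begin{proposition}\label{safe}
The graph $G$ satisfies $\elev(G)\le561/R^2$.
\end{proposition}

\begin{proof}
Let $A\in\mathcal C_G$ and $B=A^{(\eta)}$. If $\eta\ge1$, then $B$ is a nonnegative diagonal matrix, so assume $0<\eta<1$. Orient every edge away from $V_0$; each vertex is then a tail at most $D$ times. Put
\[
\tau=1/\Delta_0,\qquad\Lambda=(\tau\eta)^{-\Delta_0}.
\]
Call a vector \emph{flat} if the moduli of its nonzero coordinates are within a factor $\Lambda$ of one another.

\emph{Step 1: reduction to flat vectors.} Let $x$ be a unit vector. Choose $\xi$ uniformly in $[0,1]$, and partition the support of $x$ according to the value of $\lfloor\xi+\log_\Lambda|x_v|\rfloor$. This writes $x$ as a sum of flat vectors $x^{[s]}$ with disjoint supports. We bound the sum of $|a_{uw}x_ux_w|$ over the edges that satisfy $|a_{uw}|>\eta$ and join different parts.

Suppose that the ends of such an edge can be named so that $|x_u|\le\tau\eta|x_w|$. Then $|a_{uw}x_ux_w|\le\tau a_{uw}^2x_w^2$, so these edges contribute at most $\tau$ in total, by Lemma \ref{rows}. Any other edge joins different parts with probability at most $\log_\Lambda(1/(\tau\eta))=\tau$. By \eqref{cs}, their expected contribution is at most $\tau\sqrt D$. Hence, for some $\xi$,
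\begin{equation}\label{flat}
x^tBx\ge\sum_s(x^{[s]})^tBx^{[s]}-4\tau\sqrt D,\qquad\text{where }\sum_s\|x^{[s]}\|^2=1.
\end{equation}

\emph{Step 2: removal of the high layers.} Now let $x$ be a flat unit vector with support $U$, so that $x_v^2\le\Lambda^2/|U|$ for all $v$. Let $j\ge1$ be the least index with $\Delta_j^2\ge1/\eta$. By \eqref{growth},
\[
\Lambda^2\le\Delta_j^{6\Delta_0}\le\Delta_{j+1}^{1/4}.
\]
Let $i$ be the least index with $i\ge j$ and $|U|>N/\sqrt{\Delta_{i+1}}$. The set $W=\bigcup_{l>i}V_l$ has at most $4N/\Delta_{i+1}\le4|U|/\sqrt{\Delta_{i+1}}$ vertices. Therefore
\[
\|x_W\|^2\le4\Lambda^2/\sqrt{\Delta_{i+1}}\le4\Delta_{i+1}^{-1/4}\le\tau^2.
\]
Let $x'$ be obtained from $x$ by setting its coordinates in $W$ to zero. The diagonal of $B$ is nonnegative, and every edge meeting $W$ has its head there. Thus \eqref{cs} gives
\begin{equation}\label{cut}
x^tBx\ge(x')^tBx'-2\tau\sqrt D.
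\end{equation}

\emph{Step 3: the remaining layers.} Suppose first that $i>j$. Then $|U|\le N/\sqrt{\Delta_i}$, by the choice of $i$. By Lemma \ref{layer}(2), the subgraph of $G_i$ induced by the support of $x'$ has $\gamma\le2/R<1/3$. Theorem \ref{sub}, applied to the corresponding principal submatrix of $A$, gives
\[
(x')^tBx'\ge-560/R^2.
\]

Suppose next that $i=j$. Let $H$ be obtained from $G_j$ by deleting the edges at $V_j$ with $|a_{uw}|\le\eta$. On the vertices of $G_j$, the matrices $B$ and $A_H$ differ only on the edges of $G_{j-1}$ with $|a_{uw}|\le\eta$. There are no such edges if $j=1$. If $j\ge2$, then $\eta<\Delta_{j-1}^{-2}$, so the sum of $a_{uw}^2$ over these edges at any head is at most $\Delta_{j-1}^2\eta^2\le\tau^2$. By Lemma \ref{layer}(1) and by \eqref{cs} with $\sigma=\tau$,
\[
(x')^tBx'\ge-4/R^2-2\tau\sqrt D.
\]

Combining the two cases with \eqref{cut} and \eqref{flat}, we obtain
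\[
\lmin(B)\ge-560/R^2-8\tau\sqrt D\ge-561/R^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Take $k=\alpha-4\ge4$ and $N=\lfloor n/2\rfloor$. We check that $N$ is large enough for the construction. By \eqref{ack},
\[
\Phi_{k+1}(d)\ge4^k\Phi_1(d)\ge4^k2^{2^d}\ge75\cdot4^kd=\Delta_0.
\]
Since $n>\Phi_{k+3}(d)\ge4\Phi_{k+2}(d)$, it follows that
\[
N\ge\Phi_{k+2}(d)\ge\Phi_{k+1}^{(3)}(d)\ge\Phi_{k+1}(2^{\Delta_0})=\Phi_{k+1}(\Delta_1).
\]
The graph $G$ has at most $2N\le n$ vertices and at least $DN/2\ge dn/2$ edges. Add isolated vertices to bring their number to $n$; this does not change $\elev$. As $R=2^{\alpha-5}$, Proposition \ref{safe} gives $\elev(G)\le561\cdot4^{5-\alpha}$. Finally, given $A\in\mathbb P_G$, apply this bound to
\[
\frac{A-\lmin(A)I}{\max_ia_{ii}}\in\mathcal C_G
\]
at level $\eta/\max_ia_{ii}$.
\end{proof}

Thus, for thresholding at a level, the restriction to forests disappears as soon as the condition number is bounded, however large the bound.

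\begin{corollary}\label{cond}
For all $d\ge3$ and $\kappa\ge1$ there is a connected bipartite graph $G$ of minimum degree at least $d$ with the following property. Every $A\in\mathbb P_G$ of condition number at most $\kappa$ remains positive definite when hard-thresholded at any level. The same holds when each nonzero off-diagonal entry $a$ is replaced by $a\,\psi(|a|)$, for any nondecreasing $\psi:(0,\infty)\to[0,1]$. This includes soft-thresholding.
\end{corollary}

\begin{proof}
Use the construction with average degree at least $2d$, and with $n$ so large that $\elev<1/\kappa$. Pass to a connected subgraph $G$ of minimum degree at least $d$. For $A$ as in the statement,
\[
\lmin(A^{(\eta)})\ge\lmin(A)-\elev(G)\,\lambda_{\max}(A)>0.
\]
For the second assertion, let $m_1<\dots<m_r$ be the nonzero moduli of the off-diagonal entries of $A$. The modified matrix is the convex combination of $A,A^{(m_1)},\dots,A^{(m_r)}$ with weights $\psi(m_1),\ \psi(m_2)-\psi(m_1),\ \dots,\ 1-\psi(m_r)$, and so is positive definite.
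\end{proof}

\noindent\emph{Remarks:}
\begin{enumerate}
\item For large $\kappa$, Corollary \ref{cond} has no analogue for thresholding by a subgraph. Let $G$ have average degree at least $3$. Proposition \ref{bad}, followed by the shift in the proof of Theorem \ref{main}(1) with $\varepsilon=1/576$, gives a matrix in $\mathbb P_G$ of condition number at most $5184$ that loses positive definiteness for some subgraph.
\item The proofs also give a statement about graphs alone. Suppose that $d\ge2p_0^2$ and $\alpha(n,d)\ge8$. Then the minimum of $\gamma_3(G)$ over graphs with $n$ vertices and average degree at least $d$ is of order $2^{-\alpha(n,d)}$. The lower bound was obtained in proving \eqref{dens}. The upper bound follows from Proposition \ref{safe}, since $\gamma_3(G)^2\le192\,\elev(G)$ by Proposition \ref{bad}.
\end{enumerate}

\end{document}
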